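\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propn}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\supp}{supp}

\title{The Hill numbers without symmetry or continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
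Leinster characterized the Hill numbers by six conditions, two of which are
symmetry and continuity. We characterize the Hill numbers of orders
$q\in[0,\infty]$ by just three: the replication principle,
modular-monotonicity, and the requirement that diversity lies between $1$ and
the number of species present. This follows from a dichotomy for normalized,
modular-monotone measures $D$ satisfying replication. If
$D(\frac13,\frac23)=D(\frac23,\frac13)$ then, on distributions of full
support, $D$ is a Hill number twisted by a multiplicative function. If not
then, on rational distributions of full support, $D$ belongs to one of four
explicit one-parameter families. Consequently, Leinster's theorem remains
true, for all orders $q\in[-\infty,\infty]$, when symmetry is weakened to that
one equation and continuity to measurability of $p\mapsto D(p,1-p)$.
\end{abstract}

\section*{Introduction}

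How much must one assume about diversity before the Hill numbers become the
only possibility? Leinster's answer (\cite{ED}, Theorem~7.4.3) is a list of six
conditions. Two of them govern what happens when communities with no species
in common are put together. \emph{Replication} says that $n$ copies of a
community are $n$ times as diverse as one. \emph{Modular-monotonicity} says
that making the parts more diverse, without changing their sizes, cannot make
the whole less diverse. Two more fix the scale and the treatment of absent
species. The last two are symmetry and continuity, and both are used
throughout his proof.

Here we remove those last two. Suppose that the diversity of a community is at
least $1$ and at most the number of species present. We show that replication
and modular-monotonicity then force it to be a Hill number of nonnegative
order (Theorem~\ref{thm:main}). In particular, diversity cannot depend on the
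order in which the species are listed, although no hypothesis involves
rearranging them. Without the bounds, one instance of symmetry together with
measurability is enough to capture the Hill numbers of all orders
(Theorem~\ref{thm:meas}).

The method is to find out what else there is when symmetry and continuity are
simply discarded. New measures of two kinds appear
(Section~\ref{sec:statements}). To show that the list is exhaustive, in the
sense of Theorem~\ref{thm:dich}, we regard communities as words under
concatenation (Section~\ref{sec:words}) and ask whether words commute. If they
do, a power mean emerges (Section~\ref{sec:comm}). If they do not, a short
prefix can affect the diversity of an arbitrarily long word, and this effect
can be computed exactly (Section~\ref{sec:noncomm}). The characterizations are
deduced in Section~\ref{sec:char}.

\section{Conditions on diversity measures}
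\label{sec:statements}

Our notation is that of~\cite{ED}. The probability distributions on
$\{1,\dots,n\}$ form the set $\Delta_n$, those of full support form
$\Delta_n^\circ$, and $\uu_n$ is the uniform one. For $\w\in\Delta_n$ and
$\p^i\in\Delta_{k_i}$, the composite $\w\circ(\p^1,\dots,\p^n)$ is the
concatenation of $w_1\p^1,\dots,w_n\p^n$, and
$\w\otimes\p=\w\circ(\p,\dots,\p)$. The power mean of order $t$ is
\[
M_t(\p,\z)=\Bigl(\sum_{i\in\supp(\p)}p_iz_i^t\Bigr)^{1/t},
\]
interpreted for $t=-\infty,0,\infty$ as the minimum, weighted geometric mean
and maximum over $\supp(\p)$. The \textbf{Hill number} of order
$q\in[-\infty,\infty]$ is $D_q(\p)=1/M_{q-1}(\p,\p)$.

\begin{defn}
A \textbf{diversity measure} is a sequence of functions
$(D\colon\Delta_n\to(0,\infty))_{n\geq1}$. It satisfies \textbf{replication}
if $D(\uu_n\otimes\p)=nD(\p)$ for all $n$ and $\p$. It is
\textbf{modular-monotone} if
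\[
D(\p^i)\leq D(\widetilde{\p}^i)\text{ for all }i
\implies
D\bigl(\w\circ(\p^1,\dots,\p^n)\bigr)\leq
D\bigl(\w\circ(\widetilde{\p}^1,\dots,\widetilde{\p}^n)\bigr),
\]
where $\p^i$ and $\widetilde{\p}^i$ need not have the same number of
coordinates. It is \textbf{normalized} if $D(\uu_1)=1$,
\textbf{absence-invariant} if unchanged by deleting zero coordinates,
\textbf{symmetric} if unchanged by permuting coordinates, and
\textbf{continuous in positive probabilities} if continuous on each
$\Delta_n^\circ$.
\end{defn}

Leinster's theorem is that these six conditions hold exactly when $D=D_q$ for
some $q\in[-\infty,\infty]$. He isolates the orders $q\geq0$ by adding a
seventh, that $D\leq2$ on $\Delta_2$ (\cite{ED}, Lemma~7.4.14). Our main
results are the following.

\begin{thm}
\label{thm:main}
For a diversity measure $D$, the following are equivalent:
\begin{enumerate}
\item $D$ is modular-monotone, satisfies replication, and satisfies
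$1\leq D(\p)\leq|\supp(\p)|$ for all $\p\in\Delta_1\cup\Delta_2$;
\item $D=D_q$ for some $q\in[0,\infty]$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:meas}
For a diversity measure $D$, the following are equivalent:
\begin{enumerate}
\item $D$ is normalized, absence-invariant and modular-monotone and satisfies
replication, the function $p\mapsto D(p,1-p)$ is Lebesgue measurable, and
\begin{equation}
\label{eq:one}
D(\tfrac13,\tfrac23)=D(\tfrac23,\tfrac13);
\end{equation}
\item $D=D_q$ for some $q\in[-\infty,\infty]$.
\end{enumerate}
\end{thm}

Two examples show what has to be ruled out.

\begin{example}
\label{eg:twist}
A \textbf{twist} is a function $\chi\colon(0,\infty)\to(0,\infty)$ that
satisfies $\chi(xy)=\chi(x)\chi(y)$ and fixes every positive rational. Under
the axiom of choice there are twists other than the identity. The
\textbf{twisted Hill numbers} are the measures
\[
D_{q,\chi}(\p)=1/M_{q-1}\bigl(\p,\chi(\p)\bigr)
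\qquad(q\in[-\infty,\infty]),
\]
where $\chi$ is applied to each nonzero coordinate. They are normalized,
absence-invariant and symmetric. They are also modular-monotone and satisfy
replication, because
\[
1/D_{q,\chi}\bigl(\w\circ(\p^1,\dots,\p^n)\bigr)
=M_{q-1}\Bigl(\w,\bigl(\chi(w_i)/D_{q,\chi}(\p^i)\bigr)_i\Bigr).
\]
\end{example}

\begin{example}
\label{eg:directed}
Write $p_{<i}=p_1+\dots+p_{i-1}$, and put
\begin{align*}
D^{\max}_c(\p)&=1\Big/\max_{i\in\supp(\p)}(p_i-c\,p_{<i})&&(0<c<\infty),\\
D^{\min}_c(\p)&=1\Big/\min_{i\in\supp(\p)}(p_i+c\,p_{<i})&&(0<c\leq1).
\end{align*}
These two families run from $D_\infty$ and $D_{-\infty}$, respectively, to the
reciprocal of the first nonzero coordinate. Reading the coordinates from right
to left gives two more families. We call the members of all four the
\textbf{directed measures}.

Directed measures are normalized, absence-invariant and continuous in positive
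probabilities. Modular-monotonicity and replication follow from the identity
\[
1/D^{\max}_c\bigl(\w\circ(\p^1,\dots,\p^n)\bigr)
=\max_{i\in\supp(\w)}\bigl(w_i/D^{\max}_c(\p^i)-c\,w_{<i}\bigr)
\]
and its counterpart for $D^{\min}_c$. But no directed measure
satisfies~\eqref{eq:one}, since
\[
D^{\max}_c(\tfrac13,\tfrac23)>\tfrac32=D^{\max}_c(\tfrac23,\tfrac13),
\qquad
D^{\min}_c(\tfrac13,\tfrac23)=3>D^{\min}_c(\tfrac23,\tfrac13).
\]
\end{example}

Most of our work goes into the next result.

\begin{thm}
\label{thm:dich}
Let $D$ be a normalized, modular-monotone diversity measure satisfying
replication.
\begin{enumerate}
\item If equation~\eqref{eq:one} holds, then $D$ agrees with some twisted Hill
number on all distributions of full support.
\item If it fails, then $D$ agrees with some directed measure on all
distributions of full support with rational coordinates.
\end{enumerate}
\end{thm}

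Part~(ii) makes no claim about distributions with irrational coordinates, and
none is needed for Theorems~\ref{thm:main} and~\ref{thm:meas}.

\begin{remark}
The closest earlier result is Leinster's, and our proof uses his
characterization of the unweighted power means (Theorem~\ref{thm:means}
below). Characterizations in the tradition of R\'enyi~\cite{Renyi}, such as the
recent one of Lazarev~\cite{Lazarev}, assume from the outset that the parts
of a system are combined by a quasiarithmetic mean. No rule of combination is
assumed in~\cite{ED} or here.

When the rule is prescribed to be Shannon's chain rule, continuity can be
weakened to measurability (Lee~\cite{Lee}) or boundedness
(Diderrich~\cite{Did}); Gselmann and Maksa~\cite{GM} survey these results.
Our theorems bring hypotheses of both types to the whole family of Hill
numbers.

There is a parallel in the theory of means. Burai, Kiss and Szokol~\cite{BKS}
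showed that a reflexive, bisymmetric, strictly increasing operation on an
interval is symmetric if it is symmetric at one pair of distinct points. Kiss
and Okamura~\cite{KO} showed that every reflexive, bisymmetric, strictly
increasing operation on an interval is continuous. Those results do not apply
here. Our monotonicity is not strict, the values of $D$ need not form an
interval, and bisymmetry is not available until symmetry has been proved.
\end{remark}

\section{Words}
\label{sec:words}

\emph{Throughout Sections~\ref{sec:words}--\ref{sec:noncomm}, $D$ is a
normalized, modular-monotone diversity measure satisfying replication.}

A \textbf{word} is a nonempty finite sequence $A$ of positive reals, thought
of as absolute abundances. Its \textbf{total} $|A|$ is the sum of its entries.
We write $AB$ for concatenation, $A^n$ for the concatenation of $n$ copies of
$A$, and $sA$ for $A$ with every entry multiplied by $s>0$. A word is
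\textbf{rational} if its total is rational; its entries need not be. Put
\[
\ell(A)=\frac{|A|}{D(A/|A|)},
\]
the abundance per effective species. Thus $\ell(sA)=s\ell(A)$, and
$\ell(\p)=1/D(\p)$ for $\p\in\Delta_n^\circ$. Normalization and replication
give $\ell((s))=s$ and $\ell(A^n)=\ell(A)$. Modular-monotonicity gives
\begin{equation}
\label{eq:mono}
|A|=|A'|,\ \ell(A)\leq\ell(A')\implies\ell(CAE)\leq\ell(CA'E),
\end{equation}
where $C$ and $E$ may be empty.

Write $A\sim A'$ if $|A|=|A'|$ and $\ell(A)=\ell(A')$. By~\eqref{eq:mono},
this relation is compatible with concatenation. Words $A$ and $B$
\textbf{commute} if $AB\sim BA$.

\begin{lemma}
\label{lemma:between}
If $A$ and $B$ are rational words then $\ell(AB)$ and $\ell(BA)$ lie between
$\ell(A)$ and $\ell(B)$, inclusive.
\end{lemma}

\begin{proof}
We use a sorting argument familiar from the theory of ordered groups. Suppose,
without loss of generality, that $\ell(AB)\leq\ell(BA)$. One passes from
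$(AB)^n$ to $A^nB^n$ by repeatedly replacing $BA$ with $AB$, and from $(BA)^n$
to $B^nA^n$ by the reverse move. So by~\eqref{eq:mono},
\[
\ell(A^nB^n)\leq\ell(AB)\leq\ell(BA)\leq\ell(B^nA^n).
\]
Take a positive rational $s\leq\min\{\ell(A),\ell(B)\}$, and choose $n$ so that
$j=n|A|/s$ and $k=n|B|/s$ are integers. Comparing $A^n$ with $(s)^j$ and $B^n$
with $(s)^k$ gives $\ell(A^nB^n)\geq s$. Hence
$\ell(AB)\geq\min\{\ell(A),\ell(B)\}$. In the same way,
$\ell(BA)\leq\max\{\ell(A),\ell(B)\}$.
\end{proof}

Let $\Lambda\subseteq(0,\infty)$ be the set of values of $\ell$ on rational
words. It contains the positive rationals and is closed under multiplication
by them. By taking powers of words, any finitely many elements of $\Lambda$
can be realized by rational words of equal total.

\section{The commutative case}
\label{sec:comm}

\emph{In this section, we assume that any two rational words commute.} We
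identify $\ell$ on products of rational words, deduce that all words commute,
and then find $D$.

The first lemma will be used twice. It is a variant of the construction of a
value measure in Section~7.4 of~\cite{ED}, with monotonicity doing the job of
continuity. Here \textbf{homogeneous} means homogeneous of degree $1$ for
positive scalars, and \textbf{increasing} is meant non-strictly.

\begin{lemma}
\label{lemma:N}
Let $\K$ be $\Q$ or $\R$, and suppose that any two words with totals in $\K$
commute. Then for each $\p\in\Delta_n^\circ\cap\K^n$, there is a continuous
function $N_\p\colon(0,\infty)^n\to(0,\infty)$ such that
\begin{equation}
\label{eq:N}
N_\p\bigl(\ell(Z_1),\dots,\ell(Z_n)\bigr)
=\ell\bigl((p_1Z_1)\cdots(p_nZ_n)\bigr)
\end{equation}
for all rational words $Z_1,\dots,Z_n$ of equal total. These functions are
increasing, homogeneous, and unchanged by permuting $\p$ and the arguments
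together. Moreover, $N_\p(1,\dots,1)=1/D(\p)$ and
\begin{equation}
\label{eq:chain}
N_{\w\circ(\p^1,\dots,\p^n)}(\z^1,\dots,\z^n)
=N_\w\bigl(N_{\p^1}(\z^1),\dots,N_{\p^n}(\z^n)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By commutativity, the right-hand side of~\eqref{eq:N} is unchanged when every
$Z_i$ is replaced by $Z_i^k$. If $(Z'_i)$ is another family of rational words
of equal total with $\ell(Z'_i)=\ell(Z_i)$, then there are $k,k'$ such that
$Z_i^k\sim(Z_i')^{k'}$ for all $i$. So~\eqref{eq:N} consistently defines a
function $N_\p\colon\Lambda^n\to\Lambda$.

This function is increasing by~\eqref{eq:mono}, permutation-invariant by
commutativity, and homogeneous for rational scalars. Taking every $Z_i$ to be
$(1)$ gives the value at $(1,\dots,1)$. Equation~\eqref{eq:chain} holds for
arguments in $\Lambda$, since $(p_1Z_1)\cdots(p_nZ_n)$ has the same total as
each $Z_i$.

Finally, if $\z\leq r\z'$ with $r$ rational then $N_\p(\z)\leq rN_\p(\z')$.
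It follows that
\[
|\log N_\p(\z)-\log N_\p(\z')|\leq\max_i|\log z_i-\log z'_i|.
\]
Since $\Lambda$ is dense in $(0,\infty)$, the function $N_\p$ extends
continuously, and all the stated properties pass to the extension.
\end{proof}

A sequence of functions $(M\colon(0,\infty)^n\to(0,\infty))_{n\geq1}$ is
\textbf{decomposable} if its value is unchanged when the arguments are divided
into consecutive blocks and each argument is replaced by the value of $M$ on
its block.

\begin{thm}[Leinster \cite{ED}, Theorem~5.4.7]
\label{thm:means}
If such a sequence $M$ is symmetric, increasing, homogeneous and decomposable,
then there is some $t\in[-\infty,\infty]$ such that $M=M_t(\uu_n,-)$ for all
$n$.
\end{thm}

\begin{lemma}
\label{lemma:t}
There is some $t\in[-\infty,\infty]$ such that
$N_{\uu_n}=\frac1nM_t(\uu_n,-)$ for all $n$, and such that for all rational
words $A$ and $B$,
\begin{equation}
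\label{eq:mean}
\ell(AB)=M_t\Bigl(\bigl(\tfrac{|A|}{|AB|},\tfrac{|B|}{|AB|}\bigr),
\bigl(\ell(A),\ell(B)\bigr)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:N} with $\K=\Q$, and put $M=nN_{\uu_n}$. Then
$M(\ell(Z_1),\dots,\ell(Z_n))=\ell(Z_1\cdots Z_n)$ for rational words $Z_i$ of
equal total. To see that $M$ is decomposable, take arguments in $\Lambda$,
divided into blocks. Realize the arguments, and the values of $M$ on the
blocks, by words of one rational total. If $W$ realizes the value on a block
$Z_1\cdots Z_k$ then $Z_1\cdots Z_k\sim W^k$, so the block can be replaced by
$W^k$. Decomposability for general arguments follows by continuity, and
Theorem~\ref{thm:means} gives the first statement.

For the second, write $|A|/|B|=j/k$ with $j,k$ positive integers. The words
$A^k$ and $B^j$ have equal totals, and commutativity gives
$\ell(AB)=\ell\bigl((A^k)^j(B^j)^k\bigr)$. This is the mean of $j$ copies of
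$\ell(A)$ and $k$ copies of $\ell(B)$.
\end{proof}

With no continuity available, irrational totals cannot be reached by
approximation. We reach them by embedding words in longer ones.

\begin{propn}
\label{propn:all}
Any two words commute.
\end{propn}

\begin{proof}
By rescaling, two words commute whenever the ratio of their totals is
rational. Suppose that $A$ and $B$ do not commute. Write $X=AB$, $Y=BA$,
$x=\ell(X)$ and $y=\ell(Y)$. We may assume that $|X|=1$ and $x<y$.

\smallskip
\textbf{Case 1: $t$ is finite.}
For a rational word $Z$, put $e(Z)=|Z|\ell(Z)^t$ if $t\neq0$, and
$e(Z)=|Z|\log\ell(Z)$ if $t=0$. By~\eqref{eq:mean}, $e(ZZ')=e(Z)+e(Z')$ for
rational $Z$ and $Z'$. Put $\delta=e(Y)-e(X)\neq0$. We claim that
\begin{equation}
\label{eq:swap}
e(CYE)-e(CXE)=\delta
\end{equation}
whenever $C$ and $E$ are words with $|C|+|E|$ rational. Choose a word $R$ such
that $1+|E|+|R|$ is a rational multiple of $|C|$, and a word $R'$ such that
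$RR'$ is rational. For $Z\in\{X,Y\}$, the words $C$ and $ZER$ commute, so
$CZERR'\sim ZERCR'$. Hence
\[
e(CZE)+e(RR')=e(Z)+e(ERCR'),
\]
all four words being rational. Subtracting the two instances
gives~\eqref{eq:swap}.

Sorting $(AB)^n$ into $A^nB^n$ takes $\binom n2$ replacements of $Y$ by $X$,
and sorting $(BA)^n$ into $B^nA^n$ takes $\binom n2$ replacements of $X$ by
$Y$. Therefore
\[
e(A^nB^n)=ne(X)-\tbinom n2\delta,\qquad e(B^nA^n)=ne(Y)+\tbinom n2\delta.
\]
If $t\neq0$ then $e$ is positive, yet one of these expressions is negative for
large $n$. If $t=0$ then $\delta>0$, so $\ell(B^nA^n)$ grows exponentially in
$n$, yet $\ell(B^nA^n)\leq\ell((nB)(nA))=ny$ by~\eqref{eq:mono}. Either way,
we have a contradiction.

\smallskip
\textbf{Case 2: $t=\pm\infty$.}
Let $P$ be a rational word, let $r>0$ be rational, and let $G$ and $F$ be the
words $rA$ and $rB$ in either order. Put $T_G(P)=GPFFPG$, a rational word
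beginning with $GP$. The words $PF$ and $FP$ have equal totals, so they
commute, giving $T_G(P)\sim(GF)PP(FG)$. So by~\eqref{eq:mean},
\[
\ell(T_G(P))=
\begin{cases}
\max\{\ell(P),ry\}&\text{if }t=\infty,\\
\min\{\ell(P),rx\}&\text{if }t=-\infty.
\end{cases}
\]
Choose an integer $n\geq y/x$.

If $t=\infty$, start with $X^2=AYB$ and apply $T_{B/n}$ a total of $n$ times.
The result $W$ has $\ell(W)=x$. But $W=CYE$, where $C=(B/n)^nA$ has total $1$.
Thus $C$, $Y$ and $E$ are rational, and~\eqref{eq:mean} gives $\ell(W)\geq y$,
a contradiction.

If $t=-\infty$, start with $Y^2=BXA$ and apply $T_{(n+1)A}$ and then $T_{nB}$.
The result $W$ has $\ell(W)=y$. But $W=CXE$, where $C=(nB)((n+1)A)B$ has total
$n+1$. So~\eqref{eq:mean} gives $\ell(W)\leq x$, again a contradiction.
\end{proof}

The case $t=0$ of the next step leads to a classical functional equation. We
quote its solution; see also~\cite{AD} and~\cite{GM}.

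\begin{thm}
\label{thm:fe}
Let $f\colon[0,1]\to\R$ satisfy $f(0)=f(1)$, $f(\frac12)=\log2$, and
\[
f(x)+(1-x)f\Bigl(\frac{y}{1-x}\Bigr)=f(y)+(1-y)f\Bigl(\frac{x}{1-y}\Bigr)
\]
for all $x,y\in[0,1)$ with $x+y\leq1$.
\begin{enumerate}
\item \textup{(Jessen, Karpf and Thorup~\cite{JKT})} There is a function
$\psi\colon[0,\infty)\to\R$ such that $\psi(xy)=x\psi(y)+y\psi(x)$ and
$f(x)=\psi(x)+\psi(1-x)$.
\item \textup{(Lee~\cite{Lee})} If $f$ is Lebesgue measurable then
$f(x)=\log D_1(x,1-x)$.
\end{enumerate}
\end{thm}

\begin{propn}
\label{propn:comm}
$D$ agrees with a twisted Hill number on all distributions of full support.
\end{propn}

\begin{proof}
By Proposition~\ref{propn:all}, Lemma~\ref{lemma:N} applies with $\K=\R$.
Write $\mu=M_t(\uu_2,-)=2N_{\uu_2}$. Since $\p\otimes\uu_2$ is a permutation
of $\uu_2\otimes\p$, equation~\eqref{eq:chain} gives
\begin{equation}
\label{eq:inter}
N_\p\bigl(\mu(z_1,z'_1),\dots,\mu(z_n,z'_n)\bigr)
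=\mu\bigl(N_\p(\z),N_\p(\z')\bigr).
\end{equation}
We change variables, as in Acz\'el's treatment of bisymmetric
means~\cite{Aczel}. Let $\phi(z)$ be $z^t$, $\log z$, $z$ or $1/z$, according
as $t$ is finite and nonzero, $0$, $\infty$ or $-\infty$. Define $F_\p$ by
$F_\p(\phi(z_1),\dots,\phi(z_n))=\phi(N_\p(\z))$. It is continuous and
increasing, and homogeneous if $t\neq0$.

For finite $t$, equation~\eqref{eq:inter} says that $F_\p$ preserves
midpoints, so $F_\p$ is affine. For infinite $t$, it says that $F_\p$
preserves coordinatewise maxima. In that case, let
$\mathbf{e}_i^\varepsilon$ have $i$th coordinate $1$ and all others
$\varepsilon$. Given $\vv$, we have
$F_\p(\vv)=\max_iv_iF_\p(\mathbf{e}_i^\varepsilon)$ for all small
$\varepsilon$, and we can let $\varepsilon\to0$. So in every case, there are
unique coefficients $\alpha_i(\p)\geq0$ such that
\[
F_\p(\vv)=
\begin{cases}
\sum_i\alpha_i(\p)v_i&\text{if }t\in\R\setminus\{0\},\\
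\sum_i\alpha_i(\p)v_i-\log D(\p)&\text{if }t=0,\\
\max_i\alpha_i(\p)v_i&\text{if }t=\pm\infty.
\end{cases}
\]

By~\eqref{eq:chain}, the coefficients of $\w\circ(\p^1,\dots,\p^n)$ are the
products $\alpha_i(\w)\alpha_j(\p^i)$. Put $\alpha(1)=\alpha_1(\uu_1)=1$ and
$\alpha(s)=\alpha_1(s,1-s)$ for $0<s<1$. Any $\p\in\Delta_n^\circ$ with
$n\geq2$ has the form $(p_1,1-p_1)\circ(\uu_1,\p')$, so
$\alpha_1(\p)=\alpha(p_1)$. By permutation-invariance,
$\alpha_i(\p)=\alpha(p_i)$ for all $i$. It follows that
$\alpha(ss')=\alpha(s)\alpha(s')$ for $s,s'\in(0,1]$.

Lemma~\ref{lemma:t} shows that $\alpha(1/n)$ is $n^{-1-t}$, $1/n$ or $n$,
according as $t$ is finite, $\infty$ or $-\infty$. Hence $\alpha$ never
vanishes, as $\alpha(1/n)=\alpha(s)\alpha(1/(ns))$ whenever $n\geq1/s$. So
$\alpha$ extends to a multiplicative function $(0,\infty)\to(0,\infty)$.

Suppose that $t\neq0$. Define $\chi(s)$ to be $(\alpha(s)/s)^{1/t}$,
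$\alpha(s)$ or $1/\alpha(s)$, according as $t$ is finite, $\infty$ or
$-\infty$. Then $\chi$ is multiplicative and fixes each $1/n$, so it is a
twist. Also $1/D(\p)=N_\p(1,\dots,1)=M_t(\p,\chi(\p))$. Thus
$D(\p)=D_{1+t,\chi}(\p)$.

Suppose instead that $t=0$. Homogeneity of $N_\p$ gives
$\sum_i\alpha(p_i)=1$, so $\alpha\leq1$ on $(0,1]$, so $\alpha$ is increasing.
As it fixes the rationals, it is the identity. Evaluating~\eqref{eq:chain} at
$(1,\dots,1)$ now shows that $I=\log D$ satisfies
\begin{equation}
\label{eq:shannon}
I\bigl(\w\circ(\p^1,\dots,\p^n)\bigr)=I(\w)+\sum_iw_iI(\p^i)
\end{equation}
on distributions of full support. Put $f(x)=I(x,1-x)$ for $0<x<1$, and
$f(0)=f(1)=0$. Then $f$ satisfies the hypotheses of Theorem~\ref{thm:fe}: in
the interior, both sides of the equation there equal $I(x,y,1-x-y)$, and the
boundary cases are trivial or follow from $f(x)=f(1-x)$.

Take $\psi$ as in Theorem~\ref{thm:fe}(i). The function
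$\p\mapsto\sum_i\psi(p_i)$ satisfies~\eqref{eq:shannon} and agrees with $I$ on
$\Delta_1$ and $\Delta_2^\circ$, hence on every $\Delta_n^\circ$. So
$\chi(s)=\exp(-\psi(s)/s)$ is a multiplicative function with
$D(\p)=\prod_i\chi(p_i)^{-p_i}$. Since $D(\uu_n)=n$, it is a twist, and
$D(\p)=D_{1,\chi}(\p)$.
\end{proof}

\section{The noncommutative case}
\label{sec:noncomm}

\emph{In this section, all words are rational, and we assume that some two of
them do not commute.}

Call them $A_*$ and $B_*$. By Lemma~\ref{lemma:between}, they have different
values of $\ell$; say $\ell(A_*)<\ell(B_*)$. Reversing the order of the
coordinates of $D$ preserves our hypotheses on $D$ and the class of directed
measures. After reversing $D$ and both words if necessary, we may therefore
assume that
\begin{equation}
\label{eq:orient}
\ell(A_*)\leq\ell(A_*B_*)<\ell(B_*A_*)\leq\ell(B_*).
\end{equation}

\subsection*{The effect of a prefix}

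Let $A$ and $Z$ be words. For each $n\geq0$, Lemma~\ref{lemma:between} places
$\ell(AZ^{n+1})$ between $\ell(AZ^n)$ and $\ell(Z)$. The sequence
$\ell(AZ^n)$ is therefore monotone and convergent. Its limit depends on $Z$
only through $\ell(Z)$, since words with the same value of $\ell$ have
equivalent powers. So we can define $h_A\colon\Lambda\to(0,\infty)$ by
\[
h_A(\ell(Z))=\lim_{n\to\infty}\ell(AZ^n).
\]
Informally, $h_{AB}=h_A\circ h_B$. But $h_B$ need not take values in
$\Lambda$, and $h_A$ is not yet known to be continuous, so we use part~(iv)
below instead.

\begin{lemma}
\label{lemma:h}
Let $A,A',B$ be words and let $z,z',w\in\Lambda$.
\begin{enumerate}
\item $h_A(z)$ lies between $\ell(A)$ and $z$. Also,
$h_{AB}(\ell(B))=h_A(\ell(B))$, and this number is at least $\ell(AB)$ if
$\ell(A)\leq\ell(B)$.
\item If $|A|=|A'|$, $\ell(A)\leq\ell(A')$ and $z\leq z'$, then
$h_A(z)\leq h_{A'}(z')$.
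\item $h_{rA}(rz)=rh_A(z)$ for rational $r>0$.
\item If $h_B(z)<w$ then $h_{AB}(z)\leq h_A(w)$. If $h_B(z)>w$ then
$h_{AB}(z)\geq h_A(w)$.
\item There are $x,y\in\Lambda$ such that $h_{A_*}(y)<y$ and $h_{B_*}(x)>x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts~(i)--(iii) follow from the definition, Lemma~\ref{lemma:between}
and~\eqref{eq:mono}.

For~(iv), suppose that $h_B(z)<w$. Choose $Z$ with $\ell(Z)=z$, and write
$|B|=b/d$ and $|Z|=k/d$ with $b,k,d$ positive integers. The numbers $u/(dv)$,
with $u,v$ positive integers and $u\equiv1\pmod k$, are dense in $(0,\infty)$.
Choose one of them, $s$, with $h_B(z)<s<w$. There are infinitely many $n$ for
which $u$ divides $b+nk$, and then $j_n=|BZ^n|/s$ is an integer. For large
such $n$ we have $\ell(BZ^n)<s$, so $\ell(ABZ^n)\leq\ell(A(s)^{j_n})$.
In the limit, $h_{AB}(z)\leq h_A(s)\leq h_A(w)$. The second statement has the
same proof with the inequalities reversed.

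For~(v), put $X=A_*B_*$, $Y=B_*A_*$, $x=\ell(X)$ and $y=\ell(Y)$. We have
$A_*Y^n=X^nA_*$ and $B_*X^n=Y^nB_*$. So by Lemma~\ref{lemma:between}
and~\eqref{eq:orient}, $h_{A_*}(y)\leq x<y\leq h_{B_*}(x)$.
\end{proof}

How far down can a prefix of a given total pull a word? For rational $L>0$ and
$z\in\Lambda$, put
\[
g_L(z)=\inf\{h_U(z):|U|=L\}.
\]
There are words $U$ of total $L$ with $\ell(U)$ arbitrarily small, namely
$(L/n)^n$. By Lemma~\ref{lemma:h}(ii),
\begin{equation}
\label{eq:small}
h_U(z)\to g_L(z)\quad\text{as }\ell(U)\to0\text{ with }|U|=L.
\end{equation}

\begin{lemma}
\label{lemma:c}
There is some $c\in(0,\infty]$ such that $g_L(z)=\max\{z-cL,0\}$ for all $L$
and $z$.
\end{lemma}

\begin{proof}
Put $f(L)=g_L(1)\in[0,1]$. By Lemma~\ref{lemma:h}(iii), $g_L(w)=wf(L/w)$ for
rational $w>0$. Since $g_L$ is increasing, it is enough to show that
$f(L)=\max\{1-cL,0\}$.

Apply Lemma~\ref{lemma:h}(iv) to $U'U$, where $|U|=L$ and $|U'|=L'$, and let
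$\ell(U)$ and $\ell(U')$ tend to $0$. Then $\ell(U'U)\to0$ too.
By~\eqref{eq:small}, we obtain for all rational $L,L',w>0$
\begin{equation}
\label{eq:f}
\begin{aligned}
f(L)<w&\implies f(L+L')\leq wf(L'/w),\\
f(L)>w&\implies f(L+L')\geq wf(L'/w).
\end{aligned}
\end{equation}
The first implication shows that $f$ is decreasing. It also shows that
$\sup f\leq w\sup f$ for every rational $w>\sup f$, so $\sup f$ is $0$ or $1$.
If it is $0$, take $c=\infty$. From now on, suppose that it is $1$, so that
$f(L)\to1$ as $L\to0$.

Let $\varepsilon>0$ be rational. If $f(L)>2\varepsilon$, the second
implication with $f(L)-\varepsilon<w<f(L)$ gives
\[
0\leq f(L)-f(L+L')\leq\varepsilon+1-f(L'/\varepsilon).
\]
Otherwise, $0\leq f(L)-f(L+L')\leq2\varepsilon$. Hence $f$ is uniformly
continuous, and extends continuously to $[0,\infty)$ with $f(0)=1$. Letting
$w\to f(L)$ in~\eqref{eq:f} and using continuity, we reach the
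Go\l\k{a}b--Schinzel equation~\cite{GS}
\[
f\bigl(u+f(u)v\bigr)=f(u)f(v)\qquad(u,v\geq0,\ f(u)>0).
\]

The rest is the standard solution of that equation. If $f(u)=1$ for some
$u>0$ then $f$ is periodic and decreasing, so identically $1$. This would give
$h_A(z)\geq z$ for all $A$ and $z$, contrary to Lemma~\ref{lemma:h}(v). Hence
$f<1$ on $(0,\infty)$, so $f$ is strictly decreasing on the interval $J$ where
it is positive. For nonzero $u,v\in J$, we deduce that $u+f(u)v=v+f(v)u$. That
is, $(1-f(u))/u$ is a constant $c\in(0,\infty)$. By continuity,
$f(u)=\max\{1-cu,0\}$.
\end{proof}

The two possibilities $c<\infty$ and $c=\infty$ produce the two types of
directed measure.

\subsection*{The case $c<\infty$}

\begin{propn}
\label{propn:max}
If $c<\infty$ then $\ell(AB)=\max\{\ell(A),\ell(B)-c|A|\}$ for all words $A$
and $B$.
\end{propn}

\begin{proof}
Write $a=\ell(A)$. We first show that for every $A$ and every $z\in\Lambda$,
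\begin{equation}
\label{eq:sandwich}
z-c|A|\leq h_A(z)\leq\max\{a,z-c|A|\}.
\end{equation}
The lower bound is contained in Lemma~\ref{lemma:c}. For the upper bound, fix
a rational $L>a/c$ and let $\ell(U)\to0$ with $|U|=L$. Eventually
$\ell(UA)\leq h_U(a)$, and $h_U(a)\to g_L(a)=0$. So by~\eqref{eq:small},
\[
h_{UA}(z)\to\max\{z-cL-c|A|,0\}.
\]
On the other hand, $h_{UA}(z)\geq h_U(w)\geq w-cL$ for every positive rational
$w<h_A(z)$. Hence $h_A(z)\leq\max\{cL,z-c|A|\}$. Letting $L\to a/c$
proves~\eqref{eq:sandwich}.

Now write $b=\ell(B)$ and $x=\ell(AB)$. Choose a rational $z$ with
$a+c|B|<z<a+c|AB|$. Then $h_B(z)>a$, so
\[
a=h_A(a)\leq h_{AB}(z)\leq\max\{x,z-c|AB|\},
\]
which forces $x\geq a$. Similarly,
\[
b-c|A|\leq h_A(b)=h_{AB}(b)\leq\max\{x,b-c|AB|\}
\]
forces $x\geq b-c|A|$. Conversely, if $b\leq a$ then $x\leq a$ by
Lemma~\ref{lemma:between}, and if $b>a$ then
$x\leq h_A(b)\leq\max\{a,b-c|A|\}$.
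\end{proof}

\subsection*{The case $c=\infty$}

Suppose now that $c=\infty$. Put
\[
m(A)=\inf_{z\in\Lambda}h_A(z),\qquad
\kappa=\sup_A\frac{m(A)}{|A|}\in[0,\infty].
\]
Note that $m(rA)=rm(A)$ for rational $r>0$.

\begin{lemma}
\label{lemma:kappa}
$\kappa>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:h}(v), there are $B$, $z$ and a rational $\theta>1$ such
that $h_B(z)>\theta z$. Define $B_0=B$ and $B_{k+1}=B(\theta^{-1}B_k)$.
Induction gives $\ell(B_k)\leq\ell(B)$, by Lemma~\ref{lemma:between}, and
$h_{B_k}(\theta^{-k}z)>\theta z$, by Lemma~\ref{lemma:h}(iii) and~(iv). The
ratio $r_k=|B_k|/|B|$ satisfies $1\leq r_k<\theta/(\theta-1)$. Comparing $B_k$
with $r_kB$, which has the same total,
\[
r_k\,h_B(\theta^{-k}z/r_k)=h_{r_kB}(\theta^{-k}z)
\geq h_{B_k}(\theta^{-k}z)>\theta z.
\]
Letting $k\to\infty$ gives $m(B)\geq(\theta-1)z>0$.
\end{proof}

\begin{lemma}
\label{lemma:const}
If $m(A)<\kappa|A|$ then $h_A$ is constant.
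\end{lemma}

\begin{proof}
If not, there are $z_1,z_2\in\Lambda$ with
$h_A(z_1)<\min\{h_A(z_2),\kappa|A|\}$. Choose a word $C$ with
$m(C)/|C|>h_A(z_1)/|A|$. Rescaling $C$ so that $m(C)$ is slightly greater than
$h_A(z_1)$, we can arrange that
\[
|C|<|A|,\qquad h_A(z_1)<m(C)<h_A(z_2).
\]
Choose $w\in\Lambda$ with $h_C(w)<h_A(z_2)$. Since $c=\infty$, there is a word
$U$ of total $|A|-|C|$ with $h_U(z_2)<w$. Then Lemma~\ref{lemma:h}(iv) gives
\[
h_{CU}(z_1)\geq m(C)>h_A(z_1),\qquad h_{CU}(z_2)\leq h_C(w)<h_A(z_2).
\]
But $|CU|=|A|$, so by Lemma~\ref{lemma:h}(ii), either $h_{CU}\leq h_A$
everywhere or $h_{CU}\geq h_A$ everywhere. This is a contradiction.
\end{proof}

\begin{propn}
\label{propn:min}
If $c=\infty$ then $\ell(AB)=\min\{\ell(A),\ell(B)+\kappa|A|\}$ for all words
$A$ and $B$, or else $\ell(AB)=\ell(A)$ for all words $A$ and $B$.
\end{propn}

\begin{proof}
If every $h_A$ is constant then its value is $\ell(A)$, and the identity
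$h_{AB}(\ell(B))=h_A(\ell(B))$ gives the second alternative.

Otherwise, fix $C$ with $h_C$ nonconstant. By Lemma~\ref{lemma:const},
$m(C)=\kappa|C|$, so $\kappa$ is finite; it is positive by
Lemma~\ref{lemma:kappa}. Choose $z_0\in\Lambda$ and a rational $\theta>1$ with
$h_C(z_0)>\theta\kappa|C|$. The words $E=rC$, for rational $r>0$, satisfy
$m(E)=\kappa|E|$, and these numbers are dense in $(0,\infty)$.

Let $A$ be a word and $z\in\Lambda$. Whenever $\kappa|E|>z$,
Lemma~\ref{lemma:h}(iv) gives $h_A(z)\leq m(AE)\leq\kappa|A|+\kappa|E|$.
Hence
\begin{equation}
\label{eq:up}
h_A(z)\leq z+\kappa|A|.
\end{equation}
We claim that if this inequality is strict then $h_A$ is constant on
$\Lambda\cap[z,\infty)$. Choose $E=rC$ with $\kappa|E|$ less than $z$, but so
close to it that $h_A(z)<\kappa|AE|$ and $h_E(rz_0)>\theta z$. Since $m(E)<z$,
we have $m(AE)\leq h_A(z)<\kappa|AE|$. So $h_{AE}$ is constant by
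Lemma~\ref{lemma:const}, and
\[
h_A(\theta z)\leq h_{AE}(rz_0)=m(AE)\leq h_A(z).
\]
Thus $h_A(\theta z)=h_A(z)$, and~\eqref{eq:up} is also strict at $\theta z$.
Iterating proves the claim.

Write $a=\ell(A)$. The claim applies at $z=a$, so $h_A(z)=a$ for all
$z\geq a$. For $z<a$, we have $h_A(z)\leq a$, and either equality holds
in~\eqref{eq:up} or $h_A(z)=h_A(a)=a$. So in all cases,
\[
h_A(z)=\min\{\ell(A),z+\kappa|A|\}.
\]
The identity $h_{AB}(\ell(B))=h_A(\ell(B))$ now reads
\[
\min\{\ell(AB),\ell(B)+\kappa|AB|\}=\min\{\ell(A),\ell(B)+\kappa|A|\}.
\]
The right-hand side is less than $\ell(B)+\kappa|AB|$, so it equals
$\ell(AB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If all rational words commute then, by Proposition~\ref{propn:comm}, $D$ is a
twisted Hill number on distributions of full support. In particular,
\eqref{eq:one} holds.

Otherwise, after a possible reversal, Proposition~\ref{propn:max}
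or~\ref{propn:min} applies. Let $\p\in\Delta_n^\circ$ have rational
coordinates. Splitting off one coordinate at a time shows that
$1/D(\p)=\ell(\p)$ is given by one of the formulas
\[
\max_i(p_i-c\,p_{<i}),\qquad\min_i(p_i+\kappa\,p_{<i}),\qquad p_1,
\]
the same one for all such $\p$. The third is $1/D^{\min}_1(\p)$, as is the
second when $\kappa\geq1$. So $D$ agrees with a directed measure on these
distributions, and~\eqref{eq:one} fails by Example~\ref{eg:directed}.
\end{proof}

\section{Characterizations of the Hill numbers}
\label{sec:char}

It remains to get rid of the twist.

\begin{lemma}
\label{lemma:reg}
Let $D=D_{q,\chi}$ be a twisted Hill number. If $p\mapsto\log D(p,1-p)$ is
either bounded or Lebesgue measurable on $(0,1)$, then $D=D_q$.
\end{lemma}

\begin{proof}
First let $q\neq1$. Under either hypothesis, $\log D(p,1-p)$ is bounded on
some set $S\subseteq(0,1)$ of positive measure, which we may take to be
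bounded away from $0$. According as $q$ is finite, $\infty$ or $-\infty$, we
have
\[
p\chi(p)^{q-1}\leq D(p,1-p)^{1-q},\qquad
\chi(p)\leq1/D(p,1-p),\qquad
1/\chi(p)\leq D(p,1-p).
\]
So one of the additive functions $u\mapsto\pm\log\chi(e^u)$ is bounded above
on $\log S$. By Ostrowski's theorem~\cite{Ost}, an additive function
$\R\to\R$ that is bounded above on a set of positive measure is linear. Since
$\chi(2)=2$, it follows that $\chi$ is the identity.

Now let $q=1$. On distributions of full support, $\log D$ and $\log D_1$ are
symmetric and satisfy~\eqref{eq:shannon}. It is therefore enough to show that
their difference $J$ vanishes on $\Delta_2^\circ$. In the measurable case,
this is Theorem~\ref{thm:fe}(ii).

The bounded case is Diderrich's theorem~\cite{Did}, but as $J(\uu_n)=0$ is
already known, the tensor power trick gives a quick proof. Suppose that
$|J|\leq K$ on $\Delta_2^\circ$. By~\eqref{eq:shannon} and induction,
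$|J|\leq kK$ on $\Delta_n^\circ$ whenever $n\leq2^k$. For
$\p\in\Delta_2^\circ$, the distribution $\p^{\otimes n}$ is, up to order, the
composite of a binomial distribution $\mathbf{b}\in\Delta_{n+1}^\circ$ with
uniform distributions. Hence $nJ(\p)=J(\mathbf{b})=O(\log n)$, so $J(\p)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meas}]
The Hill numbers have all the properties in~(i). Conversely, assume~(i). By
Theorem~\ref{thm:dich}(i) and absence-invariance, $D$ is a twisted Hill number.
Lemma~\ref{lemma:reg} then gives~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The power mean inequality gives $1\leq D_\infty\leq D_q\leq D_0$ for $q\geq0$,
and $D_0(\p)=|\supp(\p)|$. So~(ii) implies~(i).

Assume~(i). The bounds give $D(\uu_1)=D(1,0)=D(0,1)=1$, so $D$ is normalized.
Inserting a zero next to a coordinate of
$\p=\p\circ(\uu_1,\dots,\uu_1)$ amounts to replacing one copy of $\uu_1$ by
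$(1,0)$ or $(0,1)$. By modular-monotonicity, this leaves $D$ unchanged. Thus
$D$ is absence-invariant.

Every directed measure exceeds $2$ at some rational point of $\Delta_2^\circ$.
Indeed, $D^{\max}_c(p,1-p)$ is continuous in $p\in(0,1)$ and equals $2+c$ at
$p=1/(2+c)$, while $D^{\min}_c(p,1-p)\geq1/p$. So case~(ii) of
Theorem~\ref{thm:dich} cannot occur, and $D$ is a twisted Hill number. By
Lemma~\ref{lemma:reg}, $D=D_q$ for some $q\in[-\infty,\infty]$. Finally,
$q\geq0$, since $D_q(\frac13,\frac23)>2$ when $q<0$.
\end{proof}

Theorem~\ref{thm:dich} also tells us exactly what symmetry and continuity
each contribute to Leinster's theorem.

\begin{cor}
Among the normalized, absence-invariant, modular-monotone diversity measures
satisfying replication:
\begin{enumerate}
\item the symmetric ones are exactly the twisted Hill numbers;
\item those continuous in positive probabilities are exactly the Hill numbers
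and the directed measures.
\end{enumerate}
\end{cor}

\begin{proof}
Part~(i) follows from Example~\ref{eg:twist} and Theorem~\ref{thm:dich}(i).
For~(ii), the measures listed have the required properties, by
Examples~\ref{eg:twist} and~\ref{eg:directed}. For the converse, use
Theorem~\ref{thm:meas} if~\eqref{eq:one} holds. If it fails, use
Theorem~\ref{thm:dich}(ii) and the density of the rational points in
$\Delta_n^\circ$.
\end{proof}

\begin{remark}
None of the hypotheses of Theorem~\ref{thm:main}(i) can be omitted. The
constant measure $1$ fails only replication. The measure
$\frac12(D_0+D_\infty)$ fails only modular-monotonicity. The Hill numbers of
negative order fail only the upper bound.

For the lower bound, use the axiom of choice to obtain a field automorphism
$\tau$ of $\mathbb{C}$ with $\tau(\sqrt2)=-\sqrt2$. Then $\chi(s)=|\tau(s)|$
is a twist. Since $\sum_i\tau(p_i)=1$, we have
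$D_{\infty,\chi}(\p)\leq|\supp(\p)|$ for all $\p$. However,
$D_{\infty,\chi}(\sqrt2-1,2-\sqrt2)=1/(2+\sqrt2)<1$.
\end{remark}

\end{document}
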